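# Predicting a Coevolutionary Algorithm on Symmetric Singleton Congestion Games is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric singleton congestion game, each of $I$ players picks one of the same $k$ resources. Every better response sequence has polynomial length, and an equilibrium of minimum potential can be computed in polynomial time. We show that the coevolutionary algorithm NCP-CoEA can nevertheless evaluate quantified Boolean formulas on these games. Our games have non-monotone costs with polynomially many bits. The algorithm uses uniform initialisation, mutation rate $\chi/I$ for a constant $0<\chi\le 0.34$, and any population size between $\ln I$ and $I^\varepsilon$, for a small absolute constant $\varepsilon>0$. In this setting it is PSPACE-hard to estimate, within a factor $2^{I^{\Omega(1)}}$, either the time until an equilibrium is first sampled or the amount by which its potential exceeds the minimum. The runtime can be $2^{\Omega(I^\varepsilon)}$ with overwhelming probability, so the published bound of $O(I^4k^2)$ does not hold for arbitrary costs.

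**Keywords:** coevolution, runtime analysis, congestion games, equilibrium selection

## 1 Introduction

A coevolutionary algorithm may change the strategies of several players at once. Hevia Fajardo, Toutouh, Hemberg, O'Reilly and Lehre [8] showed that this can be a great advantage in potential games. On constructed examples, their NCP-CoEA is exponentially faster than better response dynamics, or finds better equilibria. They also state a bound of $O(I^4k^2)$ expected payoff evaluations for all singleton congestion games. In their experiments on such games with non-monotone costs, the algorithm finds equilibria of lower potential than better response does.

One would like to extend these results to a theory that tells us, from the cost matrix, roughly how long the algorithm takes and how good its equilibrium is. The symmetric case looks particularly promising. There the potential is a sum of functions of one variable each, and the variables are linked only by their sum.

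We show that, for general costs and the parameters of [8], no such theory can be evaluated in polynomial time unless P = PSPACE. We construct symmetric games with non-monotone, exponentially large costs on which NCP-CoEA carries out an exponentially long computation. Both its runtime and its first equilibrium reveal the outcome. The computation starts from a uniformly random population and survives the errors caused by non-elitist selection.

In particular, [8, Theorem 4.4] is false as stated. Its proof replaces each cost by its rank. This preserves comparisons between profiles that differ in one player, but not comparisons of sums. For example, among the values $1,2,4,5,10$ we have $1+10>4+5$, whereas the ranks give $1+5<3+4$. Our result does not contradict the general level-based bound of [8], because our games have exponentially many potential values.

Section 2 reviews earlier work. Section 3 defines the games, the algorithm and a simple machine. Section 4 proves that the algorithm simulates this machine, and Section 5 concludes.

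## 2 Related Work

**Congestion games.** Rosenthal [12] showed that congestion games have an exact potential. Ieong et al. [9] introduced the rank argument for singleton games, which bounds every better response sequence by $I^2k$ moves. For general potential games, exponential lower bounds are known for fictitious play [11] and for follow-the-regularised-leader [1].

**Interference between mutations.** A harmful mutation can be accepted if it occurs together with a more valuable one. Doerr et al. [4] used this hitchhiking effect to prove exponential lower bounds on monotone functions for large mutation rates. Lengler and Zou [10] did so for large populations. Their functions have strong interactions between variables. Doerr, Sudholt and Witt [5] showed that interference can prevent the parts of a separable function from being optimised in parallel. We use hitchhiking as a means of communication between the parts.

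**Algorithms that solve hard problems implicitly.** Goldberg, Papadimitriou and Savani [7] proved that finding the equilibria computed by the Lemke–Howson algorithm is PSPACE-complete. Disser and Skutella [3] and Fearnley and Savani [6] showed that predicting the simplex method is NP-hard and PSPACE-complete, respectively, although linear programming is in P. We follow their general plan of turning an exponential counter into a computation. Their gadgets are wired together through the instance. Our resources cannot be wired together, since every player can move anywhere.

## 3 Preliminaries

**Games.** In a *symmetric singleton congestion game*, each of $I$ players chooses one of $k$ resources. If $x_r$ players choose $r$, each of them pays $c_r(x_r)$. We call $c_r(u)$ the cost of the $u$-th *slot* of $r$, and regard the lowest $x_r$ slots as occupied. Up to an additive constant, Rosenthal's potential is
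$$\Phi=\sum_r F_r(x_r),\qquad F_r(u)-F_r(u-1)=c_r(u).$$
The *excess* of a profile is its potential minus $\min\Phi$. A minimiser of $\Phi$ is a Nash equilibrium, and dynamic programming over the resources finds one in polynomial time.

**Algorithm.** NCP-CoEA compares two profiles using $2I$ payoff evaluations. In our games, the comparison prefers the profile of smaller potential [8, Lemma 3.4], which we call *better*.

The algorithm starts with $\lambda$ independent uniform profiles. Each of the $\lambda$ members of the next generation is produced independently as follows.

1. Sample two current individuals uniformly with replacement, and copy the better one (the second in a tie).
2. Independently for each player, with probability $\chi/I$, move that player to a uniformly random resource.

As in [8], the runtime is $T=2I\lambda t$, where $t$ is the first generation containing a Nash equilibrium. Any equilibrium in that generation is a *first equilibrium*.

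### 3.1 Guarded Counters

**Definition 3.1.** A *guarded counter* has bits $z_1,\dots,z_n$, initially zero, and guard sets $\Gamma(i)\subseteq[n-2]\setminus\{i\}$ with $\Gamma(n)=\emptyset$. The weights are $w_i=i$ for $i\le n-2$, $w_{n-1}=n$ and $w_n=n-1$.

A bit is *enabled* if it and all its guards are zero. In each *round*, the enabled bit of least index *fires*: it becomes one, and all bits of smaller weight become zero. The counter stops when bit $n$ fires, and outputs $z_{n-1}$.

There are at most $2^n$ rounds, because $\sum_i 2^{i-1}z_i$ increases. Without guards there are exactly $2^{n-1}$.

**Lemma 3.2.** *It is PSPACE-hard to distinguish guarded counters that output 1 after at least $2^{n/2}$ rounds from those that output 0 after at most $2^{\sqrt n}$ rounds.*

*Proof.* Let $f_0(X_1,\dots,X_m)$ be a NOR circuit, and put $f_i=\neg\exists X_i\,f_{i-1}$. Evaluating $f_m$ amounts to evaluating a formula with alternating quantifiers, which is PSPACE-complete [13].

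Take one bit for each circuit gate, in topological order, guarded by its inputs. Call the last one $Y_0$. Append bits $X_1,Y_1,\dots,X_m,Y_m$, where $X_i$ and $Y_i$ are guarded by $Y_{i-1}$. A prefix of the bits has *settled* when none of them is enabled. No later bit fires before this happens.

Started from zero, each prefix of the circuit settles at its correct values. Indeed, once the earlier gates have settled, a gate fires exactly if its value is 1, and the earlier gates then settle again.

Similarly, the prefix ending in $Y_i$ settles with $Y_i=f_i$. By induction, it first computes $f_{i-1}$ with $X_i=0$. If the result is 0, then $X_i$ fires and $f_{i-1}$ is recomputed with $X_i=1$. The bit $Y_i$ fires exactly if this result is also 0.

Suppose this uses $n_0$ bits, and take $n\ge\max\{n_0^2,16\}$. Guard bits $n_0+1,\dots,n-1$ by $Y_m$. If $f_m=1$, bit $n$ fires within $2^{n_0}$ rounds and the output is 0. Otherwise the added bits count through all $2^{n-n_0-1}$ values, and the output is 1. □

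## 4 Runtime Analysis

**Theorem 4.1.** *There is a constant $\varepsilon>0$ such that the following holds for every constant $0<\chi\le0.34$ and all sufficiently large $N$. From a guarded counter with $n\le N$ bits, one can construct in time polynomial in $N$ a number $\theta>0$ and a symmetric singleton congestion game with $I=N^{1/\varepsilon}$ players, $k\le I$ resources and rational, non-monotone costs, with the following property.*

*Let $S$ be the counter's number of rounds, and let $\ln I\le\lambda\le I^\varepsilon$. With probability at least $1-e^{-N}$:*

1. *the runtime of NCP-CoEA satisfies $S\le T\le I^4S$;*
2. *every first equilibrium has excess at most $\theta$ if the output is 1, and at least $e^N\theta$ if the output is 0.*

For large $I$, these parameters include all those allowed in [8, Theorem 4.4]. Taking $n=N$ and applying Lemma 3.2 gives our main consequence.

**Corollary 4.2.** *For $\chi$ and $\lambda$ as above, it is PSPACE-hard to decide, given a symmetric singleton congestion game and $\theta$, which of the following holds with probability at least $1-e^{-I^\varepsilon}$:*

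- *$T\ge2^{I^\varepsilon/2}$, and every first equilibrium has excess at most $\theta$;*
- *$T\le I^4\,2^{I^{\varepsilon/2}}$, and every first equilibrium has excess at least $e^{I^\varepsilon}\theta$.*

The counter without guards gives an unconditional lower bound.

**Corollary 4.3.** *For $\chi$ and $\lambda$ as above and infinitely many $I$, there is a symmetric singleton congestion game with $k\le I$ on which $T\ge2^{I^\varepsilon-1}$ with probability at least $1-e^{-I^\varepsilon}$.*

The idea of the proof is to build a broadcast channel. Two resources form a *motor*, which slowly absorbs pairs of players. Its total load determines a *price*. An absorbed pair can start a long sequence of fast improving exchanges within the motor. These carry hitchhikers into all slots that are cheap relative to the price, while expensive slots drain. Draining certain slots pays for ejecting pairs from the motor, which raises the price. Thus the other resources can both read the price and write to it.

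### 4.1 The Game

Let $L=N^C$ for a large integer constant $C$. We write $f\lesssim g$ if $f\le N^cg$ for a constant $c$ that does not depend on $C$, and $f\ll g$ if $f\lesssim g/L$. Only finitely many such constants occur. We choose $C$ so large that a factor $L$ outweighs all the resulting powers of $N$. Set
$$I=L^{10^6},\quad k=L^3,\quad \kappa=L^{-30},\quad \rho=k\kappa,\quad \alpha=L\kappa^2=L^{-59},$$
$$M=L^{400},\quad \mu=L^{-1000},\quad \tau=\frac{L}{\mu\kappa^2},\quad \Lambda=e^N.$$

There are two motor resources, whose names and loads are $A$ and $B$, and $n+1$ *stacks* numbered $0,\dots,n$. All remaining resources have cost zero and form the *pool*. The *state* of a profile is its vector of non-pool loads.

**Probes.** For $i=1,\dots,n$ in turn, list a *guard probe* $(j,i)$ for each $j\in\Gamma(i)$, followed by the *firing probe* of $i$. Number all the probes $1,\dots,R$ in this order. Put
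$$d_r=2(R-r+1),\qquad a_i=2R+2i,\qquad v=2R+2n+2,\qquad H=\Lambda^{v+1}.$$

**Stacks.** A *zone of class $c$* consists of $L^c\alpha\tau$ consecutive slots of equal cost. This cost is $\Lambda^h$ in a *passive zone of height $h$*, and $H+\Lambda^s$ in a *zone with signal $s$*. The *gate of probe $r$* is a passive zone of height $d_r+1$ and class 1.

Stack 0 is the *controller*. From the top down it has, for $i=1,\dots,n$:

- an *arming zone* with signal $a_i$ and class 4;
- for each probe $r$ listed for $i$, in order, a zone with signal $d_r$ and class 2.

Stack $i\ge1$ has, from the top down:

- a *latch*, which is passive, of height $a_i+1$ and class 3;
- the gate of its firing probe;
- a *core* with signal $v+2w_i$ and class 1;
- for each guard probe $(i,i')$, in order, the gate of that probe followed by a *veto* with signal $v$ and class 1.

Below its zones, each stack has a *floor* of $\alpha I$ slots of cost $-1$. Above them, each stack except stack $n$ has one slot of cost $-1$, its *lid*. The number of slots described so far is the stack's *capacity*, which is less than $2\alpha I$. All higher slots cost $e^I$, and players in them are *overflow*.

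**Motor.** Put $m_0=(1-\rho)I/2$, $\beta=\mu/L^2$, $\omega=1/(LM)$ and $g(u)=e^{\mu(m_0-u)}/(2\mu)$. Let $\zeta(u)=|\cos\omega u|$ if $4\mid u$, and $\zeta(u)=|\sin\omega u|$ otherwise. Define
$$F_A(u)=-Hu/2+g(u)\bigl(1+\beta\zeta(u)\bigr)+e^{2I}(u\bmod2),$$
$$F_B(u)=-Hu/2+g(u)+e^{2I}(u\bmod4).$$

Finally, round each non-pool $F_r$ to a multiple of $1/I$, with error at most $1/I$, and add $u(I+1)^{-j-2}$ to the $j$-th of them. The costs now have polynomially many bits, and distinct states have distinct potentials. This changes $\Phi$ by $o(1)$, which affects none of the comparisons below.

A state is *aligned* if $2\mid A$ and $4\mid B$. Aligned states are better than all others, and among aligned states less overflow is better. Put
$$p_A=2\mu g(A),\qquad p_B=2\mu g(B),\qquad p=\sqrt{p_Ap_B},\qquad q=1-\frac{A+B}{I}.$$
We call $p$ the *price*. It depends only on $A+B$, and $p\ge1$ implies $q\ge\rho$.

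Between aligned states at distance $\lesssim1$, the sum $F_A+F_B$ changes by
$$-\frac{\Delta A}{2}\Bigl(H+\bigl(1+O(L^{-2})\bigr)p_A\Bigr)-\frac{\Delta B}{2}\Bigl(H+\bigl(1+O(L^{-2})\bigr)p_B\Bigr).\tag{1}$$
Let $D=1/(\mu L)$, and call a state *balanced* if $|A-B|\le2D$. For balanced states, (1) becomes
$$-\frac{\Delta A+\Delta B}{2}(H+p)+O\bigl((|\Delta A|+|\Delta B|)\,p/L\bigr).\tag{2}$$

### 4.2 From the Population to a Single Trajectory

A *remnant* of a state $x$ is obtained by moving zero or more motor players to the pool. By (1), an aligned state is better than all its other remnants.

A population is *calm at $x$* if at least $0.55\lambda$ individuals have state $x$, and every individual is a remnant of $x$ with at most $N^2$ players moved. We inspect the population every $N$ generations. A *step* $x\to x'$ leads from one calm inspection to the next. It is a *fault* if $\Phi(x')>\Phi(x)$. A stack *pops* if its load decreases in the step, and is *pushed* if its load increases.

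Call $x$ *admissible* if $p\ge\Lambda$ and the stacks hold at most $qI/L^2$ players. The pool then holds at least $qI/2\ge\rho I/2$ players.

**Lemma 4.4.** *Let the population be calm at an admissible state $x$.*

*(a) With probability $1-O(e^{-N^2})$ the step is* regular: *it lasts $\lesssim1$ generations, and all its individuals have states within distance $\lesssim1$ of $x$.*

*(b) If $y$ is aligned, arises from $x$ by moving at most five players, and is better than every remnant of $x$, then a regular step to $y$ has probability $\gtrsim\Pr[\text{mutation turns }x\text{ into }y]$.*

*(c) The probability of a regular step of each of the following kinds is bounded as shown. The last two rows assume that $x$ has no overflow.*

| Kind of step | Probability |
|---|---|
| a fault | $\lesssim1/M$ |
| stack $j$ pops | $\lesssim(x_j+1)/I$ |
| the motor gains at least two players | $\lesssim(q/k)^2$ |
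| at least two slots are popped in total | $\lesssim\alpha^2$ |
| a push, together with a pop or a motor gain of at least two | $\lesssim(\alpha+(q/k)^2)/k$ |

*Moreover, with probability $1-O(e^{-N^2})$ the initial population becomes calm within $\lesssim1$ generations, during which all non-pool loads are $(1+o(1))I/k$.*

The proof uses the growth estimate familiar from level-based analysis [2], together with the fact that almost all mutations send players to the pool.

*Proof.* Consider a population whose states are within $o(I/k)$ of an admissible state. Call a motor resource *large* if its load in that state is at least $I/N^4$. Call a mutation *quiet* if it moves at most $N$ players, all from large resources or the pool, and all to the pool. A mutation is quiet with probability $1-O(N^{-4})$.

Suppose that the next offspring has a nearby state $y$ with probability $\pi$. Suppose also that $y$ is better than every other state reachable by quiet mutations from $y$ or from the population. We claim that the population is calm at $y$ after $N$ generations with probability $\gtrsim\pi$.

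As long as all other mutations are quiet, $y$ is the best state present. If its frequency is at least $\gamma$, where $\gamma\le0.55$, an offspring is an unmutated copy of it with probability at least
$$(1-\chi/I)^I\gamma(2-\gamma)\ge0.71\gamma(2-\gamma)\ge1.0295\gamma.\tag{3}$$
Conditioning on quiet mutations only increases this probability. Hence one copy becomes 100 copies with constant probability. A binomial variable reaches the floor of its mean with probability at least $1/2$. Each further generation therefore multiplies the count by $1.01$ with constant probability. The count reaches $0.55\lambda$ in $O(\log\lambda)$ quiet generations with probability $\lambda^{-O(1)}\gtrsim1$.

By (3) and Hoeffding's inequality, the count then drops below $0.55\lambda$ with probability at most $e^{-\lambda/2000}\le L^{-500}$ per generation. Meanwhile, an individual of any other state wins a given tournament with probability at most $0.9/\lambda$. The expected number of lineages that have never had state $y$ thus shrinks by a factor $0.9$ per generation. With probability $1-o(1)$, the remaining generations are quiet, the majority persists, and these lineages die out. This proves the claim.

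For (b), apply the claim directly, since a parent of state $x$ is selected with constant probability.

For (a), round the large motor loads of each individual down to their aligned values, and let $y$ be the best result. Rounding moves at most four players, so $\pi=\Omega(\lambda^{-2}N^{-16})\gtrsim1$. Each inspection is therefore calm with conditional probability $\gtrsim1$. Also, a mutation moves more than $N^2$ players with probability at most $1/(N^2)!$. This gives (a). Together with Chernoff bounds for the initial loads, it gives the statement about initialisation.

For the first row of (c), apply (3) to the individuals at least as good as $x$. They remain a majority except with probability $L^{-500}$ per generation, and then $x'$ is one of their states.

For the other rows, $x'$ descends from a remnant of $x$. So every popped slot requires a move out of that stack, every push requires a move into a stack, and every player gained by the motor requires a move into it from outside. A regular step has $\lesssim1$ offspring. A union bound over single moves and pairs of moves gives the table. A single move between two stacks has probability $\lesssim\alpha/k$. □

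**Counting convention.** Fix a class of transitions $x\to x'$ and an interval of steps. Let $X$ count the regular steps in the class, and let $Y$ be the sum of their conditional probabilities. Both $e^{X-(e-1)Y}$ and $e^{(1-1/e)Y-X}$ have expectation at most one. Hence
$$Y/2-N^2\le X\le2Y+N^2\tag{4}$$
except with probability $2e^{-N^2}$.

We use only polynomially many classes. With probability at least $1-e^{-N}$, initialisation therefore succeeds, the first $e^N$ steps are regular, and (4) holds for all these classes and all intervals among these steps. Here we stop if a state is inadmissible. Lemmas 4.5, 4.7 and 4.9 show that this does not happen during the simulation.

*We assume this event from now on, so the rest of the proof is deterministic.* A *block* is any interval of $M$ steps. Within a block, loads change by $\lesssim M$, and $p$ and $q$ change by factors $1+o(1)$.

Call a step *ordinary* if it starts aligned and without overflow, and is not a fault. It then also ends aligned and without overflow.

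**Lemma 4.5.** *In each block, $\lesssim\kappa^{-4}$ steps are faults or start unaligned. The overflow reaches zero within $\lesssim I$ steps. Until then it is $\lesssim I/k$, and $q\ge1/2$. Afterwards it is $\lesssim\kappa^{-4}$, and all but $\lesssim L^{179}$ steps of each block are ordinary.*

*Proof.* A block has $\lesssim1$ faults, and only a fault destroys alignment. By Lemma 4.4(b), an unaligned state is rounded up using pool players with probability $\gtrsim\kappa^4$. The first assertion follows from (4).

The overflow $W$ can grow only in the steps just counted. From an aligned state with $W>0$, it decreases with probability $\gtrsim\alpha+W/I$. Thus it falls by $\gtrsim M(\alpha+W/I)$ in any block in which it stays positive. It reaches zero within $\lesssim I$ steps, during which the motor gains $\lesssim I/k^2$ players.

From then on $W\lesssim\kappa^{-4}$, so a block contains $\lesssim\kappa^{-4}$ decreases of $W$. By (4), it contains $\lesssim\kappa^{-4}/\alpha=L^{179}$ steps that start with overflow. □

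The changes per block that we use below are of order at least $\kappa^4M=L^{280}$. Their estimates therefore absorb these exceptional steps and the additive errors in (4).

### 4.3 The Motor

A slot is *cold* if its cost is at most $p/\sqrt\Lambda$, and *hot* if its cost is at least $p/10$.

An aligned state is *running* if $\Phi$ can be lowered by at least $\mu p$ by moving four players to one motor resource. They must come from the other motor resource or from the pool, and this source must hold at least $I/10$ players. The gain pays for also moving a pool player into a cold slot. By Lemma 4.4(b),
$$\text{in a running state, a stack whose first free slot is cold is pushed with probability }\gtrsim\kappa/k^4.\tag{5}$$

**Lemma 4.6.** *In each block, $\gtrsim M/L$ steps start in running states. A stack whose first free slot is cold throughout the block has a net gain of $\gtrsim L^{16}\alpha M$.*

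*Proof.* If $q\ge1/3$ throughout, every aligned state is running: move four pool players to the emptier motor resource. Otherwise $q<1/2$ throughout, so the initial overflow has already vanished. If $|A-B|\ge D$ throughout, every aligned state is again running. Indeed, by (1), moving four players from the fuller resource to the emptier one gains at least $p/L$.

In the remaining case the whole block is balanced. Since $\omega A$ varies by $o(1)$, one of $|\cos\omega u|$ and $|\sin\omega u|$ is at least $1/2$ for all $u$ within 4 of the values of $A$. Call this function $t$, and call the corresponding even residue of $A$ modulo 4 *good*. For $|u|\le4$, the function
$$u\mapsto g(A+u)\bigl(1+\beta t(A+u)\bigr)+g(B-u)$$
has second derivative at most
$$g(A+u)\bigl(O(\mu^2+\mu\beta\omega)-\beta\omega^2/2\bigr)\le-pL^{-804}/5.$$
One of the moves $u=\pm4$ therefore gains more than $\mu p$. So aligned states with the good residue are running.

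From the other even residue, moving two pool players to $A$ is an improvement. It leads to the good residue with probability $\gtrsim(q/k)^2$. An ordinary step can leave the good residue only by changing $A+B$. By (2), a decrease requires a pop, since pushes into negative slots gain only $\lesssim1$. Leaving thus has probability $\lesssim(q/k)^2+\alpha\lesssim L(q/k)^2$. Entries and exits alternate, so (4) shows that $\gtrsim M/L$ steps start aligned with the good residue.

By (5), the stack receives $\gtrsim M\kappa/(Lk^4)=L^{16}\alpha M$ players. It loses $\lesssim\alpha M$. □

Put $\delta_-=L\alpha M$. By Lemma 4.6, a stack cannot sink by more than $\delta_-$ through slots that stay cold. Put $s^*=v+2n+2$.

**Lemma 4.7.** *Within $I^2$ steps the price falls to $\Lambda^{s^*}$. Until then, no stack is more than $\delta_-$ below its capacity. The state is balanced at that time, and remains so while $\Lambda\le p\le\Lambda^{s^*+1}$.*

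*Proof.* The stacks start above capacity. While $p\ge\Lambda^{s^*}$, all slots up to capacity are cold. This proves the second assertion.

Let $\Psi=g(A)(1+\beta\zeta(A))+g(B)$, and suppose that the initial overflow has vanished and $p\ge\Lambda^{s^*}$. In an ordinary step, the other terms of $\Phi$ change by $\lesssim\Lambda^{s^*-2}$, so $\ln\Psi$ rises by at most $1/\Lambda$. In any step it changes by $\lesssim\mu$. From an aligned state, four pool players move to the emptier motor resource with probability $\gtrsim\kappa^4$, lowering $\ln\Psi$ by $\gtrsim\mu$. Hence $\ln\Psi$ falls by $\gtrsim\mu\kappa^4M$ per block. Since $0\le\ln\Psi\le I$, the first assertion follows.

Now consider a block with $q\le2\rho$ and, say, $A-B\ge D$ throughout. It has $\gtrsim M/k^4$ steps that move four players from $A$ to $B$. If an ordinary step increases $A-B$ without increasing $A+B$, then $\Delta B<0$ and $\Delta A\le|\Delta B|$. By (1), $F_A+F_B$ then rises by $\Omega(p/L)$, which requires a pop. Pops and motor gains number $\lesssim\alpha M\ll M/k^4$. Thus $|A-B|$ falls by $\gtrsim M/k^4$ in the block.

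When the price reaches $\Lambda^{s^*}$, we have $q=(1+o(1))\rho$. The final descent from $q=2\rho$ takes $\gtrsim\rho I/\kappa^2\gg k^4I$ steps. So $|A-B|$ drops below $D$ during this descent, and by the same estimate it cannot return to $2D$. □

### 4.4 Signals

From now on the state is balanced, $\Lambda\le p\le\Lambda^{s^*+1}$ and $q=(1+o(1))\rho$. Floors are always cold, so each stack holds at least $\alpha I/2$ players.

The *position* of a stack is its highest occupied slot, ignoring the lid and overflow. Stack $n$ is regarded as having a free lid. Put $\delta_+=\alpha M/L^2$. A stack *plays* a signal zone if its position is in that zone, but not among the lowest $\delta_+$ slots of the zone.

**Lemma 4.8.** *The following hold in each block.*

*(a) There are $\lesssim\alpha M$ popped slots, and $\lesssim\alpha M/k\ll\delta_+$ pushes into slots that are hot at some time in the block.*

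*(b) A position that is hot throughout falls by $\gtrsim\alpha^2M$. If the lid stays free, it falls by $\gtrsim\alpha M$.*

*(c) If throughout the block some stack has a free lid and a position of cost at least $H+2p$, then $\ln p$ rises by $\gtrsim\mu\alpha M$.*

*(d) If no stack ever plays a zone of cost at least $H+p/2$, then $\ln p$ falls by $\gtrsim\mu\kappa^2M$.*

*Proof.* (a) The first bound follows from Lemma 4.4(c). Consider an ordinary step with no pop and no motor gain. By (2), the motor and the negative slots lower the potential by $\lesssim p/L$. The step therefore cannot fill a slot of cost at least $p/20$. Now apply the last row of the table.

(b) Let $t_1$ and $t_2$ count the steps that start aligned and without overflow, with the lid free and occupied respectively. In the first case, moving one player from the stack to the pool is an improvement. In the second, moving two is. These moves lower the position by $\gtrsim\alpha t_1+\alpha^2t_2$ in total. The position can rise only with a free lid, and as in (a) it rises by $\lesssim\alpha t_1/k+L^{179}$.

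(c) By (2), moving one player of that stack and two players of $A$ to the pool is an improvement. It occurs $\gtrsim\alpha M$ times. The motor gains only $\lesssim\kappa^2M\ll\alpha M$ players.

(d) Two pool players move to $A$ in $\gtrsim\kappa^2M$ steps. An ordinary step in which the motor loses players raises $F_A+F_B$ by at least $H+0.9p$. So it either pops at least two slots, or pops one slot of cost at least $H+p/2$. The former happens $\lesssim\alpha^2M\ll\kappa^2M$ times. In the latter case the slot is hot and is among the lowest $\delta_+$ slots of its zone. There are $\lesssim\delta_+$ such slots, and by (a) they are refilled $\lesssim\delta_+$ times. Since $\delta_+\ll\kappa^2M$, the gains dominate. □

Call $\tau$ steps a *tick*. Dividing an interval into blocks and one shorter remainder turns Lemmas 4.6 and 4.8 into the following rules.

**(R1) Barriers.** A position cannot climb by more than $\delta_+$ through slots that stay hot, or sink by more than $\delta_-$ through slots that stay cold. In particular, an emptied zone is not played again while it stays hot.

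**(R2) Durations.** Losing a tenth of a class $c$ zone takes $\gtrsim L^c$ ticks. If the position is in such a zone and the zone stays hot, it is emptied within $\lesssim L^c$ ticks. Consecutive slots above the position that stay cold are filled, up to $\delta_-$, within one tick. A lid above a zone that stays hot is free from some time $\lesssim M/\alpha$ onwards.

**(R3) Tracking.** Suppose that no signal above $s$ is played in an interval with initial price $p_0$. Then $p\le\max\{3\Lambda^s,(1+o(1))p_0\}$ throughout, and $p\le3\Lambda^s$ after one tick. Likewise, suppose that some stack with a free lid stays in a zone with signal $s$. Then $p\ge\min\{\Lambda^s/3,(1-o(1))p_0\}$ throughout, and $p\ge\Lambda^s/3$ after one tick.

**(R4) Inertia.** In $\lesssim M/\alpha$ steps the price changes by a factor $1+o(1)$.

For (R2), note that the zones of a stack have total length $\lesssim L^4\alpha\tau\ll L^{16}\alpha\tau$. For (R3), note that $\mu\kappa^2\tau=L$, whereas $\ln p\lesssim1$. Rule (R4) holds because $\mu M/\alpha\ll1$.

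### 4.5 Simulating the Counter

We say that the *level is $s$* if $\Lambda^s/3\le p\le3\Lambda^s$. The following table is valid even with 4 in place of 3. All zones not listed as hot are cold.

| Level | Hot zones |
|---|---|
| $d_r$ | all signal zones, all latches, the gates of probes $1,\dots,r$ |
| $a_i$ | all signal zones, the latches of stacks $i,\dots,n$ |
| $v$ | all signal zones |
| $v+2w_i$ | the cores of weight at least $w_i$ |

A stack is *full* if its position is within $\delta_-$ of the top of its zones. The run *encodes* $z$ at a given time if:

- the level is an even number between $v+2$ and $s^*$;
- the controller and all stacks with $z_j=0$ are full;
- every stack with $z_j=1$ is at most $\delta_-$ below its core, and that core has been emptied and has been hot ever since.

By Lemma 4.7, the run encodes $0^n$ within $I^2$ steps.

**Lemma 4.9.** *Suppose that the run encodes $z$ with $z_n=0$, and let $i^*$ be the first enabled bit. Then the next core entered from above is that of stack $i^*$. It is emptied within $I$ steps, and at that time the run encodes the successor of $z$. Throughout, $\Lambda\le p\le\Lambda^{s^*+1}$.*

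The controller tests the bits in order. It empties the latch of a bit, gives each guard the chance to refill it, and then opens the gate below it.

*Proof.* We proceed by induction over time, since the rules for positions and for the price each depend only on earlier steps.

Two observations cover all changes of level. First, by (R3) and (R4), the level follows the highest signal being played within two ticks. No stack loses a tenth of a zone in this time. A zone that has the same status at the old and new levels keeps that status in between.

Second, suppose a stack descends from one hot zone into another. One block later it is more than $\delta_+$ below the boundary, by Lemma 4.8(b), and the price has hardly changed. By (R1), it cannot climb back while the new zone is hot, even if the old zone becomes cold.

Initially the only signal played is $a_1$, so the price falls. Once $p\le H$, the controller's zones are hot, and its lid is freed before the price halves. The level becomes $a_1$. Until a core is entered, no signal above $v$ is played, so the controller descends through its zones in order.

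Suppose it reaches the arming zone of $i$ and no core has been entered. Inductively, every stack with $z_j=0$ is at most $\delta_-$ below its latch. Every stack with $z_j=1$ rests at the top of the gate of its next guard probe, or on its floor if none remains. Here "rests" allows the tolerances in (R1).

*Arming.* The level is $a_i$ for $\gtrsim L^4$ ticks. Stacks with $z_j=0$ and $j<i$ become full. Those with $z_j=0$ and $j\ge i$ empty their latches in $\lesssim L^3$ ticks and rest on their gates. The other stacks stay where they are.

The probes listed for $i$ then take $\lesssim L^2$ ticks in total, so no full latch is exhausted during them. This protects the stacks with $z_j=0$ and $j<i$. The stacks with $z_j=0$ and $j>i$ are protected by their cold gates.

*A guard probe $r=(j,i)$.* The level becomes $d_r$, at which the firing gate of $i$ is still cold. If $z_j=0$, no stack rests on a hot gate, and nothing further happens.

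If $z_j=1$, stack $j$ descends through the gate of $r$ into its veto. The level rises to $v$ for $\gtrsim L$ ticks, so every stack with a zero bit becomes full. Stack $j$ empties the veto and rests on its next gate or on its floor. The level returns to $d_r$. All this takes $\lesssim L$ ticks, and so ends while the controller is still in the zone of probe $r$.

*The firing probe.* Stack $i$ now rests on its firing gate exactly if $z_i=0$ and no guard has vetoed, that is, exactly if $i$ is enabled. If it is not enabled, no core is entered, and the induction continues with $i+1$. Bit $n$ is enabled, so the controller does not run out of zones.

For $i=i^*$, the stack descends through the gate into its core. The level rises to $v+2w_i$ for $\gtrsim L$ ticks. The controller and all stacks of smaller weight become full. Each stack of larger weight becomes full if its bit is zero, and otherwise climbs to the bottom of its hot core. While climbing, these stacks play only signals below $v+2w_i$.

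When stack $i$ empties its core, the run therefore encodes the successor of $z$. The round has taken $\lesssim L^4\tau\ll I$ steps, and all its levels lie between 2 and $s^*$. □

### 4.6 The First Equilibrium

*Proof of Theorem 4.1.* Take $\varepsilon=1/(10^6C)$. By Lemmas 4.7 and 4.9, the $S$ rounds and one further block take at most $I^2+(S+1)I<e^N$ steps.

Every slot of stack $n$ above its floor has positive cost. While such a slot is occupied, a player gains by moving to the pool. All individuals are within distance $\lesssim1$ of the trajectory, so no equilibrium is sampled until stack $n$ has almost emptied its core in round $S$. Hence $T\ge S$.

Consider the block that starts when this core is emptied. The price stays within a factor 4 of $\Lambda^s$, where $s=v+2w_n$. Only bits $n-1$ and $n$ can be one, and their cores lie directly on their floors. Define the *target* of a stack to be $\alpha I$ if its bit is one. For all other stacks, including the controller, the target is the capacity. We count the steps of the block that start in a running state with some stack off target.

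- A stack below its target has a cold first free slot. Its initial deficit and its pops total $\lesssim\delta_-$. By (4) and (5), this accounts for $\lesssim\delta_-k^4/\kappa=M/L^{16}$ steps.
- A stack with bit one that is above its target pops with probability $\gtrsim\alpha$. By (R1) and Lemma 4.8(a), there are $\lesssim\delta_+$ such pops. This accounts for $\lesssim\delta_+/\alpha=M/L^2$ steps.
- Overflow accounts for $\lesssim L^{179}$ steps.

By Lemma 4.6, $\gtrsim M/L$ steps start in running states. So some aligned state in the block has every stack on target. In this state every player pays at most zero, and the first free slot of every resource costs at least zero. It is therefore a Nash equilibrium. Each step uses $\lesssim I$ payoff evaluations, so $T\le I^4S$.

It remains to bound the excess. Let $\theta$ be an integer within 1 of $\Lambda^{s+1}$. A first equilibrium occurs near the end of the last core or in the block just considered. Like every equilibrium, it has no player with positive cost. It is therefore aligned, and no stack's highest occupied slot is in a zone or in the overflow.

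If the output is 1, the core of stack $n-1$ is consequently empty. Every occupied stack slot costs at most $2\Lambda^s$, and $\Psi\le I\Lambda^s$. Since $\min\Phi\ge-HI$, the excess is at most $4I\Lambda^s\le\theta$.

If the output is 0, the whole core of stack $n-1$ is occupied, and each of its slots costs more than $\Lambda^{s+2}$. Moving the players above that stack's floor to the pool lowers $\Phi$ by more than $2\Lambda^{s+2}\ge e^N\theta$. □

## 5 Conclusion

Simultaneous mutations let NCP-CoEA perform PSPACE-hard computations on games whose potential is separable and on which every better response sequence is short. Unless P = PSPACE, neither the runtime nor the excess of the first equilibrium has even a rough polynomial-time estimate on this class. The proof uses the algorithm only through Lemma 4.4. It therefore also applies to the (1+1) EA that minimises $\Phi$ with the same mutation operator, for which a step is one iteration and there are no faults.

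These are worst-case, asymptotic results. The exponent $\varepsilon$ is very small, and the costs are non-monotone and exponentially large. The statements concern the first equilibrium sampled, which the population may later leave. They do not cover non-decreasing costs or the random instances used in the experiments of [8].
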